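# The Limits of Learned Smoothing on Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In nested testing on a directed acyclic graph, each $p$-value can be smoothed by combining it with those of its descendants. The result is still a valid $p$-value when the combining function is learned from the rest of the graph. We study how much of this learning false discovery rate (FDR) control can tolerate when the null $p$-values are independent and uniform. If Stouffer or Fisher weights are learned from strictly shallower layers, the DAGGER procedure controls the FDR on every graph. This cannot be extended by one layer. For every level $\alpha$, we construct Stouffer weights, learned from the other nodes of the same layer, for which the FDR tends to one under the global null. We then consider the Benjamini–Hochberg procedure on the roots of a forest, where each root chooses among $M$ smoothing functions by $K$-fold cross-fitting. With $\kappa=M(1-K^{-1/M})$, the worst-case FDR is $(1+o(1))\min\{1,\alpha\kappa\}$ whenever $\kappa\to\infty$ and $\log(1/\alpha)=o(\kappa)$. In a Gaussian model on a genetic interaction graph, the safe form of learning finds every nonnull gene pair with high probability, while descendant and ancestor smoothing find a vanishing fraction.

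## 1 Introduction

Suppose that null hypotheses sit at the nodes of a directed acyclic graph, and that every descendant of a true null is also a true null. Loper, Lei, Fithian and Tansey (2022) observed that the test at a node may then use the data at all of its descendants. They call this smoothing. Their Lemma 1 also lets the smoothing function depend arbitrarily on the data outside the node and its descendants. The smoothed $p$-value is valid conditionally on those data, which suffices for familywise error and false exceedance control.

For the FDR, their theorems cover only smoothing functions that are fixed in advance. They leave open the analysis of functions that adapt to ancestors, and report having found no practical example in which such adaptation helps much. When no positive dependence guarantee is available, they suggest reshaping the rejection thresholds, which in its usual form costs a logarithmic factor.

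One might expect this precaution to be unnecessary. The raw null $p$-values are independent, every candidate smoothing function is safe when fixed in advance, and no node sees its own data before choosing. We show that the expectation is wrong, and we identify where it fails.

1. A node may learn its Stouffer or Fisher weights from all strictly shallower nodes, including its ancestors, at no cost in FDR (Theorem 1). On the genetic interaction graph this can lower the required signal strength by a polynomial factor (Proposition 1).
2. If nodes may also read their own layer, the FDR can tend to one at any fixed level, even though every hypothesis is null (Theorem 2).
3. When the roots of a forest choose among $M$ statistics by $K$-fold cross-fitting, the worst-case inflation of the Benjamini–Hochberg procedure is asymptotically $M(1-K^{-1/M})$, for large $M$ and $K$ and levels that are not too small (Theorem 3). With leave-one-out choices among $n$ roots, this factor is about $M$ when $M\ll\log n$. That is the Bonferroni price of simply reporting the smallest of the $M$ candidates. When $M\gg\log n$ it is about $\log n$, the price of arbitrary dependence.

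The lower bounds share one mechanism. A checksum lets the nodes coordinate their choices so that, within one random range of $p$-values, they behave as if they had looked at their own data. The step-up procedure then finds that range.

## 2 Background

DAGGER (Ramdas et al., 2019) extends the procedure of Benjamini and Hochberg (1995), henceforth BH, to directed acyclic graphs. It controls the FDR under positive regression dependence, and under arbitrary dependence after reshaping. Loper et al. (2022) verify positive dependence for fixed smoothing functions using theorems of Efron (1965) and Block et al. (1987). Our Theorem 1 applies these arguments conditionally, together with the dependency control inequality of Blanchard and Roquain (2008).

Learning from the other hypotheses is an established idea. Hoff (2022) chooses the test for each group using the remaining groups and obtains exactly uniform null $p$-values. Ignatiadis and Huber (2021) learn hypothesis weights by cross-fitting and prove FDR control with an additional censoring step. In their setting the thresholds are learned and the $p$-values stay independent. Here the statistics themselves are learned.

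Under arbitrary dependence, BH inflates the FDR by at most $\sum_{k\le n}1/k$ (Benjamini and Yekutieli, 2001), and this is sharp (Guo and Rao, 2008). Recent Gaussian counterexamples (Dobriban, 2026; Lei, 2026) rely on correlated observations. Sun (2026) explains such inflation through a common factor that thickens the null tail at the selected threshold. All of these constructions start from dependent data, whereas ours creates the common factor from independent data. The effect is also distinct from that of adversarial nonnull $p$-values, which can raise the FDR only to $\alpha\{1+\log(1/\alpha)\}$ when the nulls are independent (Su, 2018).

The checksum is borrowed from hat-guessing games, in which each player sees every hat but their own and modular sums coordinate the guesses (Butler et al., 2008). The closest game is Levine's, where each player must point to a black hat in their own unseen stack (Buhler et al., 2021). Winkler's strategy for it adds up the positions of the first black hats, and succeeds when the sum takes one agreed value. We encode both the position and the size of a small $p$-value, so that every value of the sum produces false discoveries.

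## 3 Learning the Smoothing Function

### 3.1 Menus and information sets

Let $\mathcal V$ be the node set, and let $\mathcal C_v$ consist of $v$ and its descendants. Roots have depth $d_v=1$, and any other node is one deeper than its deepest parent. If $v$ is null, so is all of $\mathcal C_v$. **Throughout, the null $p$-values are uniform, mutually independent, and independent of the nonnull $p$-values**, and $\alpha\in(0,1)$. We write $\bar\Phi$ for the standard normal survival function and $Z_v=\bar\Phi^{-1}(p_v)$.

Each node has a *menu* of candidates $q_{v,j}$. A candidate is a function of $p_{\mathcal C_v}$ that is uniform when $v$ is null. The node also has an *information set* $I_v\subseteq\mathcal V\setminus\mathcal C_v$, and it reports
$$
\tilde p_v=q_{v,J_v},\qquad J_v=J_v(p_{I_v}).
$$
Menus may be infinite, and all maps are jointly measurable. A null $\tilde p_v$ is exactly uniform given $p_{\mathcal V\setminus\mathcal C_v}$. This construction is an instance of the general smoothed $p$-value of Loper et al. (2022).

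A candidate $q$ is *regular* if it is coordinatewise nondecreasing and, for a vector $U$ of independent uniforms, the map $t\mapsto\Pr\{U\in D\mid q(U)\le t\}$ is nondecreasing for every nondecreasing set $D$. The main example is the weighted Stouffer candidate
$$
q=\bar\Phi\Big(\sum_{w\in\mathcal C_v}a_wZ_w\Big),\qquad a_w\ge0,\quad\sum_wa_w^2=1 .
$$
Exactly calibrated Fisher candidates with nonnegative weights, and exactly calibrated order statistics, are also regular. For all three, Loper et al. (2022, Appendix A) prove the monotonicity given $q(U)=t$, and our version follows by averaging over $t$.

### 3.2 The selection procedure

Let $L$ be the number of leaves. Set $\ell_v=m_v=1$ at leaves, and elsewhere
$$
\ell_v=\sum_{w\in\mathrm{children}(v)}\frac{\ell_w}{|\mathrm{parents}(w)|},\qquad
m_v=1+\sum_{w\in\mathrm{children}(v)}\frac{m_w}{|\mathrm{parents}(w)|}.
$$
DAGGER visits the layers in order. A node of depth $d$ is eligible if all its parents have been rejected. If $R_{<d}$ rejections have been made so far, its thresholds are
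$$
\alpha_v(r)=\alpha\,\frac{\ell_v}{L}\,\frac{m_v+r+R_{<d}-1}{m_v}. \tag{1}
$$
The procedure finds the largest $r\ge1$ for which at least $r$ eligible nodes satisfy $\tilde p_v\le\alpha_v(r)$, and rejects those nodes. If there is no such $r$, it rejects nothing in that layer. On a graph without edges it reduces to BH. We write FDP for the false discovery proportion, so that $\mathrm{FDR}=E(\mathrm{FDP})$.

## 4 Testing with Learned Statistics

### 4.1 Learning from shallower layers

**Theorem 1.** *Suppose that all candidates are regular and that $I_v\subseteq\{w:d_w<d_v\}$ for every $v$. Then, on every directed acyclic graph and for any rules $J_v$, DAGGER applied to the $\tilde p$-values has $\mathrm{FDR}\le\alpha$.*

All proofs are in the appendices. Ancestors are strictly shallower, so the theorem covers hybrid ancestor–descendant smoothing with regular candidates. The learning rule need not be monotone or stable, and no data are held out.

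### 4.2 Learning from the same layer

The strict inequality in Theorem 1 cannot be relaxed. Take $n$ disjoint edges, and let $X_i$ and $Y_i$ be the $z$-scores of the $i$th root and its child. Fix distinct numbers $a_0,\dots,a_{M-1}\in(0,1]$ and give each root the Stouffer menu
$$
q_{i,j}=\bar\Phi\Big(a_jX_i+\sqrt{1-a_j^2}\,Y_i\Big),\qquad j\in\mathbb Z_M .
$$
The children report their own $p$-values.

**Theorem 2.** *Let every hypothesis be null and let $M>2/\alpha$. There are a step function $y:\mathbb R\to\mathbb Z_M$ and a constant $c>0$, neither depending on $n$, such that with the rule*
$$
J_i=-\sum_{l\ne i}y(X_l)\pmod M,
$$
*DAGGER at level $\alpha$ has $\mathrm{FDR}\ge1-Me^{-cn}$.*

Every root applies the same symmetric rule to the other roots. It reads neither its own data nor any child's, and its smoothed $p$-value is exactly uniform given all the other edges.

The following deterministic lemma is the source of the coordination. We state it for general folds. Theorem 2 uses folds of size one.

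**Lemma 1.** *Let $x_1,\dots,x_n$ be points of a set, with the indices partitioned into folds. Let $A_{j,s}$, for $j,s\in\mathbb Z_M$, be disjoint subsets. Put $y=j+s$ on $A_{j,s}$ and $y=0$ elsewhere, and define in $\mathbb Z_M$*
$$
S=\sum_{l=1}^n y(x_l),\qquad J_i=-\sum_{l\text{ outside the fold of }i}y(x_l).
$$
*If $x_i\in A_{j,S}$ and $y$ vanishes at the other points of its fold, then $J_i=j$.*

We take $A_{j,s}$ to indicate that candidate $j$ is small, with size in the $s$th of $M$ ranges. In range $S$ the nodes then select their small candidate, and the null density there is multiplied by nearly $M$. This is compatible with uniform marginals because $S$ is random.

### 4.3 The price of cross-fitting

We now measure the worst possible inflation. Consider a forest of $n$ trees, divided into $K\ge2$ folds of $n/K$ trees each. Each root has at most $M\ge2$ candidates and chooses among them using only the trees outside its fold. The case $K=n$ is leave-one-out learning. Apply BH at level $\alpha$ to the $n$ smoothed root $p$-values.

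Let $\mathrm{FDR}^*$ be the supremum of the resulting FDR over forests, menus, rules, sets of nulls and nonnull distributions. Put
$$
\kappa=M\big(1-K^{-1/M}\big).
$$

**Theorem 3.**

*(a) For all $\alpha$, $M$, $K$ and $n$,*
$$
\mathrm{FDR}^*\le\alpha\min\big\{\kappa+4\log(M/\alpha)+11,\ 1+\log(K/\alpha)\big\}.
$$

*(b) If $K\to\infty$ and $\log(1/\alpha)=o(\log K)$, then, uniformly in $M$ and $n$,*
$$
\mathrm{FDR}^*\ge(1-o(1))\min\{1,\alpha\kappa\}.
$$
*The examples use only regular candidates. If $\liminf\alpha\kappa>1$, all their hypotheses can be taken to be null.*

*(c) If $\kappa\to\infty$ and $\log(1/\alpha)=o(\kappa)$, then $\mathrm{FDR}^*=(1+o(1))\min\{1,\alpha\kappa\}$.*

Fix a target $\gamma\in(0,1)$ and let $M$ and $K$ grow at any rates. By (c), BH at level $\gamma/\kappa$ has worst-case FDR tending to $\gamma$, and dividing by $(1-\varepsilon)\kappa$ instead misses the target. The correction depends on the number of folds and not on the number of hypotheses.

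The lower bound carries over to DAGGER run on the whole graph.

**Corollary 1.** *For every $a>0$ there are forests with $N\to\infty$ nodes, regular menus, rules that read only other trees, and distributions of the $p$-values, for which DAGGER at level $a/\log N$ has $\liminf\mathrm{FDR}\ge a/(1+a)$.*

To guarantee $\mathrm{FDR}\le\gamma$ for general smoothing by lowering the nominal level, one must therefore divide $\gamma$ by at least $(1-\gamma-o(1))\log N$. This is the same order as the cost of reshaping.

## 5 Application to Genetic Interaction Graphs

The learning allowed by Theorem 1 can matter a great deal. We show this on a complete version of the graph that motivates Loper et al. (2022). Its nodes are the sets of one, two or three genes out of $g$, and each set points to its supersets with one more gene.

Let $T$ be a uniformly random set of $k$ active genes. Given $T$, let the $Z_v\sim N(\mu_v,1)$ be independent, with $\mu_v=0$ unless $v\subseteq T$. Active single genes have mean $4\sqrt{\log g}$, and pairs and triples inside $T$ have mean $\mu$. The hypotheses are nested, and the signal weakens with depth.

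**Proposition 1.** *Suppose that $g\ge1/\alpha$, $3\le k\le\sqrt g$ and $5\{\log g/(k-1)\}^{1/2}\le\mu\le1$.*

*(a) Suppose that each pair chooses from an arbitrary menu using only its ancestors. Then the expected fraction of nonnull pairs rejected by DAGGER is at most $8(\alpha/g)^{1/2}$.*

*(b) There is a Stouffer rule satisfying the conditions of Theorem 1, and not depending on $k$ or $\mu$, for which DAGGER rejects every nonnull pair with probability at least $1-2/g$.*

Part (a) includes descendant smoothing. With $k=\lfloor\sqrt g\rfloor$ and $g$ large, descendant and ancestor smoothing fail at $\mu=1$, while the rule in (b) succeeds at $\mu$ of order $g^{-1/4}\sqrt{\log g}$.

The rule in (b) exploits the nesting itself. A triple can be nonnull only if each of its genes is. A pair therefore averages only over those triples whose third gene looked active in the first layer.

## 6 Discussion

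### 6.1 Scope of the lower bounds

Our rules are adversarial and unstable, since one observation can change every other node's choice. They do not show that ordinary empirical Bayes fitting inflates the FDR. They show that leaving out a node's own data cannot by itself justify such fitting. The graph in Theorem 2 must also be large, because the Benjamini–Yekutieli bound limits its FDR to $\alpha(1+\log n)$.

### 6.2 Open cases

Theorem 3 is sharp only as $M$ and $K$ grow. We do not know the exact worst case for, say, five folds and three candidates. Its upper bound concerns BH on disjoint trees, and we do not prove an analogue for DAGGER with overlapping sets of descendants.

## Appendix A. Lower Bounds

### A.1 Proof of Lemma 1

The fold of $i$ contributes $j+S$ to the total $S$. The other folds therefore contribute $-j$, so $J_i=j$. ∎

### A.2 Proof of Theorem 2

Choose $c_0,\dots,c_{M-1}>0$ so that the $M^2$ products $a_jc_s$ are distinct. This can be done one $c_s$ at a time, avoiding finitely many values at each step. Let $\delta$ be half the smallest gap between the products. For $\lambda>0$ put
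$$
A_{j,s}=\{x:|x-a_jc_s\lambda|<\delta\lambda\},\qquad t_s=\bar\Phi(c_s\lambda).
$$
These intervals are disjoint. Let $y$ be the corresponding function in Lemma 1.

Consider one edge, with $z$-scores $X,Y$ and candidates $q_j$. Put $b_j=(1-a_j^2)^{1/2}$ and $W=a_jX+b_jY$. Then $X=a_jW+b_jW'$, where $W'$ is standard normal and independent of $W$. The event $\{q_j\le t_s\}$ is $\{W\ge c_s\lambda\}$, and conditionally on it $W-c_s\lambda\to0$ in probability as $\lambda\to\infty$. Hence $\Pr(X\in A_{j,s}\mid q_j\le t_s)\to1$. The disjoint union
$$
B_s=\bigcup_j\{X\in A_{j,s},\ q_j\le t_s\}
$$
therefore satisfies $\Pr(B_s)/t_s\to M$. Since $M>2/\alpha$, we can fix $\lambda$ so that $\Pr(B_s)>2t_s/\alpha$ for every $s$.

Let $N_s$ be the number of edges on which $B_s$ occurs. It is binomial and does not involve the selection rule. By Hoeffding's inequality, there is $c>0$ such that, with probability at least $1-Me^{-cn}$,
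$$
N_s\ge2nt_s/\alpha\quad\text{for all }s. \tag{2}
$$

Apply Lemma 1 to $X_1,\dots,X_n$ with folds of size one. Every edge counted by $N_S$ selects the index $j$ for which $X_i\in A_{j,S}$, and so has $\tilde p_i\le t_S$. Each root has $\ell_v/L=1/n$ and $m_v=2$, so its thresholds (1) are $\alpha(r+1)/(2n)$. On the event (2), the integer $r=N_S\ge1$ satisfies $t_S\le\alpha r/(2n)$. DAGGER thus makes a rejection, and $\mathrm{FDP}=1$. ∎

### A.3 Proof of Theorem 3(b)

The factor $\kappa$ increases with $M$ and satisfies
$$
\log K-\frac{\log^2K}{2M}\le\kappa\le\log K,\qquad \kappa\ge(1-e^{-1})\min\{M,\log K\}. \tag{3}
$$
Using fewer candidates if necessary, we may assume $M\le\lceil\log^2K\rceil$. By (3), this changes $\kappa$ by a factor $1-o(1)$.

*Parameters.* Fix $\varepsilon\in(0,1/4)$, and for $s=0,\dots,M-1$ put
$$
\theta=K^{-(1-2\varepsilon)/M},\qquad x=M(1-\theta),\qquad u_s=\theta^sK^{1-\varepsilon}/n .
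$$
Concavity of $1-e^{-z}$ gives $x\ge(1-2\varepsilon)\kappa$, which is at least $1/2$ for large $K$. The intervals $D_s=(\theta u_s,u_s]$ are disjoint, and $K^\varepsilon\le nu_s\le K^{1-\varepsilon}$. Set
$$
k_s=\lceil nu_s/\alpha\rceil,\qquad v_s=\lceil(1-\varepsilon)xnu_s\rceil .
$$
Since $\log(1/\alpha)=o(\log K)$, we have $k_s\le k_0=o(K)$.

*Construction.* Each tree is a root with $M$ leaves, and the candidates of the root are the leaf $p$-values. These are Stouffer candidates with one nonzero weight, so they are regular.

Reserve $k_0$ folds for trees that are entirely nonnull. In each such tree, one leaf has the constant $p$-value $\alpha/n$, and the other nodes have a constant $p$-value in $(\alpha,1)$. Call its root *on* if it selects the first leaf. All remaining trees are entirely null.

Apply Lemma 1 to the null trees, with
$$
A_{j,s}=\{q_j\in D_s,\ q_{j'}>u_0\text{ for all }j'\ne j\}.
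$$
This defines the choices of the null roots. The nonnull roots can read every null tree, so they know $S$. Let exactly $(k_S-v_S)_+$ of them be on.

*Null counts.* A fold contains $nM/K$ candidates. Let $V_s$ be the number of null folds in which exactly one candidate is at most $u_0$, and that candidate lies in $D_s$. Then $V_s$ is binomial with mean
$$
(K-k_0)\,\frac{nM}{K}(1-\theta)u_s(1-u_0)^{nM/K-1}=(1-o(1))\,xnu_s,
$$
because $nMu_0/K=MK^{-\varepsilon}\to0$. By Chebyshev's inequality and a union bound, $V_s\ge v_s$ for all $s$ with probability $1-O(MK^{-\varepsilon})=1-o(1)$. On that event, Lemma 1 shows that at least $v_S$ null roots have $\tilde p_i\le u_S$.

*The FDP.* Counting also the roots that are on, at least $k_S$ smoothed $p$-values are at most $u_S\le\alpha k_S/n$. BH therefore makes at least $k_S$ rejections. Nonnull roots that are not on exceed $\alpha$, so at most $(k_S-v_S)_+$ rejections are correct. Hence
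$$
\mathrm{FDP}\ge\min\{1,v_S/k_S\}\ge\min\{1,(1-o(1))(1-\varepsilon)(1-2\varepsilon)\alpha\kappa\}.
$$
As $\varepsilon$ is arbitrary, the bound follows.

If $\liminf\alpha\kappa>1$ and $\varepsilon$ is small, then eventually $v_s\ge k_s$ for all $s$. No root needs to be on, and the same argument applies with no folds reserved. ∎

### A.4 Proof of Corollary 1

Take $K=n$, $M=\lceil\log^2n\rceil$, $h=M^2$ and $m=h+M$. Each tree is a path of $h$ nodes whose last node has $M$ leaves. Then $N=nm$ and $\kappa\sim\log n\sim\log N$. Let $\alpha=a/\log N$.

Use the construction of A.3 at level $\alpha/m$, taking the larger constant $p$-value in $(\alpha,1)$. Every path node has the leaf $p$-values as its menu. In a null tree, all path nodes make the same choice as the root. In a nonnull tree, the path nodes below the root choose a leaf with the larger $p$-value. Leaves report their own $p$-values.

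The root thresholds (1) are $\alpha(m+r-1)/(nm)\ge(\alpha/m)r/n$. So, with probability $1-o(1)$, at least $v_S$ null roots are rejected. Along a path, $\ell_v$ is constant, $m_v$ decreases and the rejection count increases. The thresholds thus never decrease, and each rejected null root brings at least $h$ false discoveries.

For large $n$, the thresholds at depths one and two are at most $(\alpha/n)\{1+2n/(m-1)\}\le\alpha$. The only correct discoveries are therefore roots that are on, and there are at most $k_S$ of them. It follows that $\mathrm{FDP}\ge hv_S/(hv_S+k_S)$, where
$$
\frac{hv_S}{k_S}\ge(1-o(1))(1-\varepsilon)(1-2\varepsilon)\,\alpha\kappa\,\frac hm\longrightarrow(1-\varepsilon)(1-2\varepsilon)a .
$$
Letting $\varepsilon\to0$ sufficiently slowly completes the proof. ∎

## Appendix B. Upper Bounds

### B.1 Proof of Theorem 1

We first derive a pathwise form of the bound behind DAGGER. From a node $w$, walk upward by repeatedly moving to a uniformly chosen parent. Let $\pi_{wv}$ be the probability that this walk visits $v$. The recursions in Section 3.2 give
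$$
m_v=\sum_{w\in\mathcal C_v}\pi_{wv},\qquad \ell_v=\sum_{w\text{ a leaf}}\pi_{wv}.
$$
For null $v$, let $c_v$ be the fraction of its parents that are nonnull, with $c_v=1$ for a root. A walk from a null node $w$ has a unique last null node, which is $v$ with probability $\pi_{wv}c_v$. Summing over null leaves gives
$$
\sum_{v\text{ null}}c_v\ell_v\le L. \tag{4}
$$
In the same way, the number of false discoveries equals $\sum_{v\text{ null}}c_vV_v$, where $V_v=\sum_{w\text{ rejected}}\pi_{wv}\le m_v$.

Let $R$ be the total number of rejections, and $R_v$ the number at depth at most $d_v$. If $v$ is not rejected, then $V_v=0$. If it is rejected, at least $V_v-1$ deeper nodes are rejected as well, so
$$
\frac{V_v}{R}\le\frac{V_v}{V_v+R_v-1}\le\frac{m_v}{m_v+R_v-1}.
$$
Define $\tau_v=\alpha\ell_v\{m_v+\max(R_v,1)-1\}/(Lm_v)$. A rejected node has $\tilde p_v\le\tau_v$. Therefore
$$
\mathrm{FDP}\le\alpha\sum_{v\text{ null}}\frac{c_v\ell_v}{L}\,\frac{\mathbf 1\{\tilde p_v\le\tau_v\}}{\tau_v}. \tag{5}
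$$

Fix a null $v$ and condition on $p_{\mathcal V\setminus\mathcal C_v}$. The coordinates of $p_{\mathcal C_v}$ remain independent and uniform. If $d_w\le d_v$, then $I_w$ contains only nodes of depth less than $d_v$, so it is disjoint from $\mathcal C_v$. Thus $J_w$ is fixed, and $\tilde p_w$ is a nondecreasing function of $p_{\mathcal C_v}$.

The count $R_v$ depends only on these $\tilde p_w$. It is nonincreasing in them, because lowering them can only enlarge the eligible set, the thresholds and the rejection set in each successive layer. Hence $\tau_v$ is a nonincreasing function of $p_{\mathcal C_v}$, while $\tilde p_v$ is a fixed regular candidate $q$.

Let $t_1<\dots<t_r$ be the possible values of $\tau_v$. The sets $E_i=\{\tau_v\le t_i\}$ are nondecreasing. With $E_0=\emptyset$,
$$
\begin{aligned}
E\,\frac{\mathbf 1\{q\le\tau_v\}}{\tau_v}
&\le\sum_{i=1}^r\big\{\Pr(E_i\mid q\le t_i)-\Pr(E_{i-1}\mid q\le t_i)\big\}\\
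&=1+\sum_{i=1}^{r-1}\big\{\Pr(E_i\mid q\le t_i)-\Pr(E_i\mid q\le t_{i+1})\big\}\le1,
\end{aligned}
$$
where the last step uses regularity. Taking expectations in (5) and applying (4) gives $\mathrm{FDR}\le\alpha$. ∎

### B.2 Proof of Theorem 3(a) and (c)

Let $R$ be the number of BH rejections and put $t_k=\alpha k/n$. Let $N(t)$ count the null roots with $\tilde p_i\le t$, and let $N_f(t)$ count those in fold $f$. Set $L_f(t)=KN_f(t)/(nt)$. When $R\ge1$,
$$
\mathrm{FDP}=\frac{N(t_R)}R=\frac\alpha K\sum_fL_f(t_R). \tag{6}
$$
Given the other folds, the null $\tilde p_i$ in fold $f$ are independent and uniform. So $L_f(t)$ is a nonnegative martingale as $t$ decreases, with mean at most one. Doob's inequality gives $\Pr\{\sup_tL_f(t)\ge z\}\le1/z$. Since $\mathrm{FDP}\le1$,
$$
\mathrm{FDR}\le\frac\alpha K\sum_fE\min\Big\{\sup_tL_f(t),\frac K\alpha\Big\}\le\alpha\{1+\log(K/\alpha)\}.
$$

For the other bound in (a), put $b=3M/\alpha$ and $k_*=\lceil b^3\rceil$. We consider three ranges of $R$.

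*Few rejections.* A rejected root has $R\ge\lceil n\tilde p_i/\alpha\rceil$. Marginal uniformity therefore gives
$$
E(\mathrm{FDP};\,R\le k_*)\le\alpha\sum_{k\le k_*}\frac1k\le\alpha\{5+3\log(M/\alpha)\}. \tag{7}
$$

*Many rejections.* If $R\ge K/\alpha$, then $t_R\ge K/n$. The variance of $L_f(K/n)$ is at most one. Doob's $L^2$ inequality for the centered martingale gives $E\sup_{t\ge K/n}L_f(t)\le3$. By (6),
$$
E(\mathrm{FDP};\,R\ge K/\alpha)\le3\alpha. \tag{8}
$$

*The middle range.* Let $\theta=K^{-1/M}$ and $\eta=1-\theta+\theta\log\theta\ge0$, so that $\theta\log K+M\eta=\kappa$. Define
$$
W=\frac1n\sum_{i\text{ null}}\frac{\mathbf 1\{\alpha/n<\tilde p_i\le K/n\}}{\tilde p_i}.
$$
Marginal uniformity gives $EW\le\log(K/\alpha)$. For $k_*<k<K/\alpha$, let
$$
h_k(p)=\mathbf 1\{p\le\alpha/n\}+\mathbf 1\{\alpha/n<p\le t_k\}\,(1-\theta t_k/p)_+,\qquad
Q_k=\sum_{i\text{ null}}\max_jh_k(q_{i,j}).
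$$
Since $t_k<K/n$, we have $\mathbf 1\{p\le t_k\}\le\theta t_k\mathbf 1\{\alpha/n<p\le K/n\}/p+h_k(p)$ for every $p$. Summing over the null roots gives
$$
N(t_k)\le\alpha k\theta W+Q_k. \tag{9}
$$

The variable $Q_k$ does not involve the selection rules. It is a sum of independent variables in $[0,1]$. From $\int h_k\le\alpha/n+t_k\eta$ and $\int h_k\le t_k$ we obtain
$$
EQ_k\le\alpha M+\alpha kM\eta,\qquad\operatorname{var}Q_k\le EQ_k\le\alpha kM .
$$
Bernstein's inequality gives $\Pr(Q_k>EQ_k+\alpha k)\le e^{-k/b}$. The sum of these probabilities over $k>k_*$ is at most $be^{-b^2}\le1/b\le\alpha$.

Outside the union of these events, (9) and $M\le k_*$ show that $\mathrm{FDP}\le\alpha(\theta W+M\eta+2)$ whenever $R$ is in the middle range. Thus
$$
E(\mathrm{FDP};\,k_*<R<K/\alpha)\le\alpha\{\kappa+\log(1/\alpha)+3\}. \tag{10}
$$
Adding (7), (8) and (10) proves (a).

For (c), the inequality $\kappa\le\log K$ shows that (b) applies. If $M\le\log^2K$, then (3) gives $\kappa\ge(1-e^{-1})\sqrt M$. So $\log M=o(\kappa)$, and the first bound in (a) is $(1+o(1))\alpha\kappa$. If $M>\log^2K$, then $\kappa\ge\log K-1/2$, and the second bound in (a) is $(1+o(1))\alpha\kappa$. Finally, $\mathrm{FDR}^*\le1$. ∎

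## Appendix C. Proof of Proposition 1

Single genes have $\ell_v/L=1/g$. Pairs have $\ell_v/L=2/\{g(g-1)\}$ and $m_v=(g+1)/3$.

(a) The first two layers contain $g(g+1)/2$ nodes. Since $g\ge9$, the threshold of a pair never exceeds
$$
\frac{2\alpha}{g(g-1)}\Big(1+\frac{3g}2\Big)\le\frac{4\alpha}g .
$$
Fix a pair $v$ and condition on $v\subseteq T$. The $z$-scores of its two ancestors are then independent of $(T,Z_{\mathcal C_v})$. We may condition on them too, which fixes the selected candidate $q$.

Let $\Lambda$ be the likelihood ratio of $Z_{\mathcal C_v}$, averaged over $T$, with respect to its null law. Writing $E_0$ for the null expectation,
$$
E_0\Lambda^2=E\exp\{\mu^2(1+|U\cap U'|)\},
$$
where $U$ and $U'$ are independent uniform $(k-2)$-subsets of the other $g-2$ genes. Any $j$ given genes all lie in $U'$ with probability at most $\{(k-2)/(g-2)\}^j$. Expanding $e^{|U\cap U'|}=\prod_{i\in U}\{1+(e-1)\mathbf 1(i\in U')\}$ therefore gives
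$$
Ee^{|U\cap U'|}\le\Big\{1+(e-1)\frac{k-2}{g-2}\Big\}^{k-2}\le e^{e-1}.
$$
As $\mu\le1$, it follows that $E_0\Lambda^2\le e^e<16$. By the Cauchy–Schwarz inequality, $v$ is rejected with probability at most $E_0(\Lambda;\,q\le4\alpha/g)\le8(\alpha/g)^{1/2}$. Averaging over pairs proves (a).

(b) Leave single genes and triples unsmoothed, and let $\hat T=\{i:Z_{\{i\}}\ge2\sqrt{\log g}\}$. Each pair $v$ puts equal Stouffer weights on itself and on the triples $v\cup\{i\}$ with $i\in\hat T\setminus v$. These weights depend only on the first layer.

From $\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$, we have $\hat T=T$ with probability at least $1-1/g$. On that event every active gene has $p$-value at most $g^{-2}\le\alpha/g$, and is rejected.

For a pair inside $T$, the Stouffer $z$-score computed with $T$ in place of $\hat T$ is normal with unit variance and mean $\mu\sqrt{k-1}\ge5\sqrt{\log g}$. It falls below $2.5\sqrt{\log g}$ with probability at most $g^{-3}$, and there are at most $g$ such pairs. So, with probability at least $1-2/g$, every nonnull pair is eligible and has $\tilde p_v\le g^{-3}\le\alpha\ell_v/L$. All of them are then rejected. ∎
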